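\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathcal{L}}
\newcommand{\hT}{\widehat\Theta}
\DeclareMathOperator{\rank}{rank}

\title{An Elementary Proof of the Performance Bound for\\ Sparse Trace Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the performance bound of Chen and Ye for least squares penalized by both the trace norm and the $\ell_1$-norm. Existing arguments rest on the sharp tail bound for the operator norm of a Gaussian matrix, and through it on Slepian's comparison inequality and Gaussian concentration of measure. We give a short proof that uses none of these. Capping the entries of the bidiagonal form of the noise splits it into two parts; the penalty absorbs one, and the squared loss absorbs the other. The only probability estimate is a one-line tail bound for a $\chi$ variable. With the same assumption, regularization parameters and confidence level, the leading factor improves from $1+\epsilon$ to $1$, and the remainder constant from at least $16$ to $9/2$.
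\end{abstract}

\section{Introduction}

We consider the joint estimation of $k$ regression functions, observed with Gaussian noise at $n$ points, by linear combinations of a common dictionary. To favor coefficient matrices that are both sparse and of low rank, Chen and Ye~\cite{CY} add a trace norm and an $\ell_1$-norm to the squared loss. Their main theorem~\cite[Theorem~4.1]{CY} says that the resulting estimator predicts nearly as well as the best sparse low-rank matrix.

The deterministic side of such bounds is well understood. The proof in~\cite{CY}, which passes through four lemmas and a corollary, combines the Lasso analysis of Bickel, Ritov and Tsybakov~\cite{BRT} with a matrix decomposition of Recht, Fazel and Parrilo~\cite{RFP}. Koltchinskii, Lounici and Tsybakov~\cite{KLT} used subdifferentials to obtain leading factor $1$ for the trace norm. Their method was applied to multivariate regression by Giraud~\cite{Gir}, and to the composite penalty with identity design by Richard, Savalle and Vayatis~\cite{RSV}. The most economical version we know is that of Bellec, Lecu\'e and Tsybakov~\cite[Proposition~3.2 and Theorem~4.3]{BLT}, which treats one decomposable norm with a larger regularization parameter.

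On the probabilistic side, all these treatments of the trace norm take a bound on the operator norm of the noise as an input. The regularization level in~\cite{CY} is specified exactly, and the input it calls for is the sharp one: for an $n\times k$ matrix $Z$ of independent $\mathcal N(0,1)$ entries,
\begin{equation}\label{eq:DS}
\Pr\big(\|Z\|_2>\sqrt n+\sqrt k+u\big)\le e^{-u^2/2},\qquad u\ge0 .
\end{equation}
This is the one deep ingredient of the theorem. It is obtained from Slepian's inequality together with concentration for Lipschitz functions of a Gaussian vector~\cite[Theorem~II.13]{DS}. The usual covering argument is no substitute, since it loses a constant factor and so applies only to a more heavily penalized estimator.

In this paper we show that Eq.~(\ref{eq:DS}) can be dispensed with. The noise need not lie in the operator norm ball of radius $\sqrt n+\sqrt k$; it is enough that it lie near this ball in Frobenius norm. That is much easier to prove, because in bidiagonal form the squared distance is at most a sum of independent scalars (Lemma~\ref{lem:split}). One computation then gives the performance bound (Theorem~\ref{thm:main}). The proof quotes nothing beyond basic linear algebra and probability.

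The bidiagonal form is due to Silverstein~\cite{Sil}, who used it to locate extreme singular values asymptotically; see also~\cite{DE}. The idea of charging part of the noise to the squared loss appears in~\cite[Proposition~3.1]{BLT}, where it is derived from Gaussian concentration and a bound on the median of the noise norm. Our deterministic computation condenses those of~\cite{CY,KLT,BLT} and avoids subdifferentials. What is new, to our knowledge, is the capping argument and its use in place of Eq.~(\ref{eq:DS}).

\medskip\noindent
{\bf Notation} We write $\|\cdot\|_*$, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the trace, operator, Frobenius and entrywise $\ell_1$ norms, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. Recall that $\langle A,B\rangle\le\|A\|_2\|B\|_*$, and that $\|B\|_*\le\|B\|_1$ by the triangle inequality over the entries. The symbol $\chi_m$ stands for the length of a standard Gaussian vector in $\mathbb R^m$.

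\section{Problem Formulation}

The setting is that of~\cite{CY}. At fixed points $x_1,\dots,x_n$, the unknown functions $f_1,\dots,f_k$ and the dictionary $g_1,\dots,g_h$ give matrices $\F=(f_j(x_i))\in\mathbb R^{n\times k}$ and $\G=(g_j(x_i))\in\mathbb R^{n\times h}$. We observe $Y=\F+W$, where $W$ has independent $\mathcal N(0,\sigma_w^2)$ entries. Put $N=nk$ and $\sigma_X=\|\G\|_2$. For $\alpha,\beta\ge0$, the estimator is any
\begin{equation}\label{eq:est}
\hT\in\arg\min_{\Theta\in\mathbb R^{h\times k}}\Big(\frac1N\|\G\Theta-Y\|_F^2+\Omega(\Theta)\Big),
\qquad \Omega(\Theta)=\alpha\|\Theta\|_*+\beta\|\Theta\|_1 .
\end{equation}
The prediction error of a coefficient matrix $\Theta$ is
\[
\err(\Theta)=\frac1N\|\G\Theta-\F\|_F^2 .
\]

\section{Theoretical Analysis}

We first split the noise, then recall the assumption on the dictionary, and finally prove the bound.

\subsection{A Basic Property of the Noise}

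\begin{lem}\label{lem:split}
One can write $W=W_0+W_1$ so that $\|W_0\|_2\le\sigma_w(\sqrt n+\sqrt k)$ always holds and, for every $u\ge0$,
\[
\Pr\Big(\|W_1\|_F>\sigma_w\big(2\sqrt{\min(n,k)}+u\big)\Big)\le e^{-u^2/2}.
\]
\end{lem}

\begin{proof}
By scaling and transposing, assume $\sigma_w=1$ and $n\ge k$. The density $p(y)\propto y^{m-1}e^{-y^2/2}$ of $\chi_m$ satisfies
$p(y+x)/p(y)\le e^{mx/y-xy-x^2/2}\le e^{-x^2/2}$ for $y\ge\sqrt m$ and $x\ge0$. Integrating $p(y+x)$ over these $y$ gives
\begin{equation}\label{eq:chi}
\Pr(\chi_m>\sqrt m+x)\le e^{-x^2/2}=\Pr(\chi_2>x).
\end{equation}

Multiply $W$ on the left by an orthogonal matrix that turns its first column into $(a,0,\dots,0)^T$ with $a\ge0$. Then transform columns $2,\dots,k$ orthogonally so that the first row becomes $(a,b,0,\dots,0)$ with $b\ge0$. Each transformation is chosen as a function of the vector being reduced, and is therefore independent of the other entries on which it acts. By rotation invariance, $a\sim\chi_n$, $b\sim\chi_{k-1}$ and the lower right $(n-1)\times(k-1)$ block are independent, and that block is standard Gaussian. Repeating the procedure on the block leaves the first row and column unchanged. We end with $W=UBV^T$, where $U,V$ are orthogonal and the only nonzero entries of $B$ are the $2k-1$ independent variables
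\[
B_{ii}\sim\chi_{n-i+1}\quad(i\le k),\qquad B_{i,i+1}\sim\chi_{k-i}\quad(i<k).
\]

Form $B_0$ from $B$ by capping the diagonal entries at $\sqrt n$ and the superdiagonal entries at $\sqrt k$. Set $W_0=UB_0V^T$ and $W_1=U(B-B_0)V^T$. The two diagonals of $B_0$, taken separately, have operator norms at most $\sqrt n$ and $\sqrt k$, so $\|W_0\|_2\le\sqrt n+\sqrt k$. The $2k-1$ corresponding entries of $B-B_0$ are independent and nonnegative, and by Eq.~(\ref{eq:chi}) each is stochastically dominated by $\chi_2$. Replacing them one at a time by independent copies of $\chi_2$ shows that $\|W_1\|_F$ is stochastically dominated by $\chi_{4k-2}$. A second use of Eq.~(\ref{eq:chi}) gives $\Pr(\|W_1\|_F>2\sqrt k+u)\le e^{-u^2/2}$.
\end{proof}

\subsection{Main Assumption}

Given $\Theta\in\mathbb R^{h\times k}$, let $J(\Theta)$ be its support, and let $\Delta_{J(\Theta)}$ be the matrix $\Delta$ with all entries outside $J(\Theta)$ set to zero. Let $P$ and $Q$ project onto the orthogonal complements of the column space and the row space of $\Theta$. The operator $\mathcal S_0$, defined in block form in~\cite{CY}, is
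\[
\mathcal S_0(\Delta)=\Delta-P\Delta Q=(I-P)\Delta+P\Delta(I-Q).
\]
The last expression shows that $\rank\mathcal S_0(\Delta)\le2\rank\Theta$. For integers $r,c\ge1$, the following is Assumption~4.1 of~\cite{CY} with denominators cleared.

\begin{assumption}\label{ass}
There are $\kappa_1,\kappa_2>0$ such that
\[
\kappa_1\|\mathcal S_0(\Delta)\|_*\le\frac{\|\G\Delta\|_F}{\sqrt N},\qquad
\kappa_2\|\Delta_{J(\Theta)}\|_1\le\frac{\|\G\Delta\|_F}{\sqrt N}
\]
for all pairs $\Theta,\Delta$ with $\rank\mathcal S_0(\Delta)\le2r$ and $|J(\Theta)|\le c$.
\end{assumption}

The largest such constants are the $\kappa_1(2r)$ and $\kappa_2(c)$ of~\cite{CY}. (Their definition presupposes $r,c\ge1$, since otherwise $\mathcal S_0(\Delta)$ vanishes on all these pairs.) Taking $\Theta=\Delta$ with one entry equal to $1$ and the rest zero, we see that
\begin{equation}\label{eq:kappa}
\kappa_1,\kappa_2\le\sigma_X/\sqrt N .
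\end{equation}

\subsection{Performance Bound}

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Let $t\ge0$ and
\[
\alpha+\beta=\frac{2\sigma_X\lambda}{N},\qquad\text{where}\quad
\lambda=\sigma_w\sqrt n\Big(1+\sqrt{k/n}+t\Big).
\]
With probability at least $1-\exp(-nt^2/2)$, every minimizer in Eq.~(\ref{eq:est}) satisfies
\begin{equation}\label{eq:main}
\err(\hT)\le\inf_{\rank\Theta\le r,\ |J(\Theta)|\le c}\err(\Theta)
+\frac92\Big(\frac{\alpha^2}{\kappa_1^2}+\frac{\beta^2}{\kappa_2^2}\Big).
\end{equation}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:split} with $u=t\sqrt n$, both $\|W_0\|_2\le\lambda$ and $\|W_1\|_F\le\lambda$ hold with the stated probability. On this event, take any $\Theta$ allowed in the infimum and put
\[
\Delta=\hT-\Theta,\qquad d=\frac{\|\G\Delta\|_F}{\sqrt N},\qquad
\mu=\frac\alpha{\kappa_1}+\frac\beta{\kappa_2}.
\]
Moving from $\hT$ to $\hT-s\Delta$, with $0<s\le1$, cannot decrease the objective, and by convexity it adds at most $s(\Omega(\Theta)-\Omega(\hT))$ to the penalty. Dividing by $s$ and letting $s\to0$ gives $\frac2N\langle\G\hT-Y,\G\Delta\rangle\le\Omega(\Theta)-\Omega(\hT)$. Since $Y=\F+W$, this reads
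\begin{equation}\label{eq:opt}
\err(\hT)-\err(\Theta)+d^2\le\frac2N\langle W,\G\Delta\rangle+\Omega(\Theta)-\Omega(\hT).
\end{equation}
By Eq.~(\ref{eq:kappa}) we have $\mu\ge2\lambda/\sqrt N$, so the noise term obeys
\begin{equation}\label{eq:noise}
\frac2N\langle\G^TW_0,\Delta\rangle+\frac2N\langle W_1,\G\Delta\rangle
\le(\alpha+\beta)\|\Delta\|_*+\frac{2\lambda}{\sqrt N}\,d
\le\Omega(\Delta)+\mu d .
\end{equation}

Now let $\|\cdot\|$ be either the trace norm, with $D=\mathcal S_0(\Delta)$, or the $\ell_1$-norm, with $D=\Delta_{J(\Theta)}$. The matrices $\Theta$ and $\Delta-D$ have orthogonal row spaces and orthogonal column spaces in the first case, and disjoint supports in the second. In both cases the norm of their sum $\hT-D$ is the sum of their norms, and hence
\[
\|\Theta\|+\|\Delta\|\le\|\hT-D\|+\|D\|\le\|\hT\|+2\|D\| .
\]
Adding the two cases with weights $\alpha,\beta$ and applying Assumption~\ref{ass} gives $\Omega(\Theta)+\Omega(\Delta)-\Omega(\hT)\le2\mu d$. Together with Eqs.~(\ref{eq:opt}) and~(\ref{eq:noise}), this yields
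\[
\err(\hT)-\err(\Theta)\le3\mu d-d^2\le\frac94\mu^2
\le\frac92\Big(\frac{\alpha^2}{\kappa_1^2}+\frac{\beta^2}{\kappa_2^2}\Big).\qedhere
\]
\end{proof}

Theorem~4.1 of~\cite{CY} is Eq.~(\ref{eq:main}) with the infimum multiplied by $1+\epsilon$ and with $9/2$ replaced by $\mathcal E(\epsilon)=2(\epsilon+2)^2/\epsilon$. Since $\mathcal E(\epsilon)\ge16$, it follows for all $\epsilon>0$ at once. We close with three remarks, none of which is needed above.

\medskip\noindent
{\bf Choice of parameters} The bound on $W_0$ does not involve $u$, so the parameters need not depend on the confidence level, a phenomenon known from~\cite{BLT,BT}. Suppose only that $\alpha+\beta\ge2\sigma_X\sigma_w(\sqrt n+\sqrt k)/N$. Then Eq.~(\ref{eq:noise}) holds with $\Omega(\Delta)+2\|W_1\|_F\,d/\sqrt N$ as its upper bound. For every $u\ge0$, with probability at least $1-e^{-u^2/2}$, the remainder in Eq.~(\ref{eq:main}) may therefore be replaced by
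\[
\Big(\frac\alpha{\kappa_1}+\frac\beta{\kappa_2}+\frac{\sigma_w\big(2\sqrt{\min(n,k)}+u\big)}{\sqrt N}\Big)^2 .
\]

\medskip\noindent
{\bf Granting the operator norm bound} A reader willing to quote Eq.~(\ref{eq:DS}), as~\cite{CY} does, may take $W_0=W$ and $W_1=0$, and skip Lemma~\ref{lem:split} and Eq.~(\ref{eq:kappa}). The proof of Theorem~\ref{thm:main} then stands alone and gives the constant $2$ in place of $9/2$.

\medskip\noindent
{\bf The splitting is necessary} Take $\G=I$, $\F=0$, $\beta=0$ and $r=c=1$, so that $\kappa_1^2=1/(2N)$ is admissible. Then $\hT$ is obtained by soft thresholding the singular values of $W$ at $\lambda$, whence $\|W-\hT\|_2\le\lambda$. The theorem of~\cite{CY} with $\epsilon=2$ says that $\|\hT\|_F^2\le128\lambda^2$ with the stated probability. So the theorem itself implies a splitting of the kind that we prove directly.

\section{Conclusion}

The performance bound for sparse trace norm regularization follows, with better constants, from a $\chi$ tail bound, rotation invariance, convexity and the triangle inequality. The simplification comes from bounding the Frobenius distance of the noise to an operator norm ball, which is all the estimator requires. This removes Gaussian comparison and concentration of measure from the proof.

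\end{document}
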